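# The Download Cost of Dropouts in Objective-Hiding Federated Learning with Reed–Solomon Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the objective-hiding protocol of Egger, Urbanke and Bitar, each objective is assigned to a group of clients. The group stores its aggregated labels in a Reed–Solomon code of dimension $k$, and a federator retrieves one aggregate while hiding its choice from any $z_q$ clients. The decoder uses the answers of all clients, including those outside the desired group. Tolerating dropouts was left open.

We study this problem for one-round retrieval from the same storage. Let $w=k+z_q-1$. We require decoding whenever $w+1$ members of the desired group answer and at most $r$ clients outside it are silent. For every task assignment, we construct a scheme in which each client sends $\binom{r+w}{w}$ symbols per retrieved symbol. For worst-case assignments and uniform data, this number is exactly optimal among all schemes when $z_q=1$. For every $z_q$, it is exactly optimal among linear schemes whose decoder does not depend on the query randomness. Among all linear schemes, it is optimal up to a factor depending only on $w$.

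## I. Introduction

We study federated learning in which a federator wants the aggregated results of $n$ clients for one of $T$ objectives, without revealing which. Egger, Urbanke and Bitar [1] solve this problem in three stages. Each objective is assigned to a group of $\rho$ clients. Each group secret-shares its labels with polynomials of degree less than $k$ and adds the shares. The federator then runs a graph-based private information retrieval (PIR) scheme that is private against $z_q$ colluding clients.

The last stage is efficient because each client adds up its contributions to all of its groups. The unwanted contributions cancel when the federator combines the answers. A silent client therefore leaves interference in every group it belongs to, even if it never worked on the desired objective. Stragglers, dropouts and malicious clients are listed as open problems in [1].

Put $w=k+z_q-1$. Standard Reed–Solomon redundancy handles up to $\rho-w-1$ dropouts in the whole system (see Section II). This is a severe limit when $n$ is much larger than $\rho$, since many clients can fail while the desired group stays almost intact. We ask: *How much must the federator download to recover its objective whenever enough of that objective's own clients answer?*

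We keep the first two stages of [1] and allow one round of queries and answers. A scheme is *$r$-robust* if it decodes whenever $w+1$ members of the desired group answer and at most $r$ clients outside the group are silent. Its *load* is the average answer length per retrieved symbol. Our contributions are the following.

- For every assignment, we construct an $r$-robust scheme of load $\binom{r+w}{w}$, independent of $n$ and $T$. With randomness shared among the clients, it reveals only the desired aggregate to the federator (Theorem 1).
- For worst-case assignments and uniform data, no scheme has smaller load when $z_q=1$. For general $z_q$, no scheme gains more than a factor $z_q(2r+2w+2)^{z_q-1}$ (Theorem 2).
- In the same worst case and for every $z_q$, the load is exactly optimal among linear schemes whose decoder does not depend on the query randomness, as is the case in [1]. Arbitrary linear schemes gain at most a factor depending only on $w$ (Theorem 3).

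Thus the storage dimension $k$, which [1] increases to save communication in the sharing stage, enters the exponent of the cost of dropouts.

## II. Related Work

*a) Graph-Based PIR:* Raviv, Tamo and Yaakobi [2] study PIR in which each file is stored on a subset of the servers. Jia and Jafar [3] cancel interference in this setting with duals of generalized Reed–Solomon codes. The asymptotic capacity for secure replicated storage is determined in [4]. The scheme of [1] adapts [3] to ramp secret sharing and is our starting point. These schemes are designed for servers that all answer.

*b) Robust PIR:* Unresponsive servers were considered by Beimel and Stahl [5], and for coded storage in [6]–[8]. Staircase-PIR [9] adapts to the actual number of stragglers. In these works every server holds a share of every file, so no dropout lies outside the desired group. We borrow the successive recovery of coefficients from [6], and the masking of interference from symmetric PIR [10].

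*c) Gradient Coding:* For arbitrary data assignments, Jahani-Nezhad and Maddah-Ali [11] use polynomials that vanish at the workers lacking a data set. The same device turns the answers in our problem into a Reed–Solomon word of length $n$ and dimension $n-\rho+w+1$. This corrects $\rho-w-1$ erasures. We know of no earlier determination of the download beyond that number.

*d) Tools:* Our decoder uses the classical determinant formula for orthogonal polynomials [12, Ch. II], in a form related to subresultants. The recursion within one group in the proof of Theorem 2 follows Banawan and Ulukus [13]. The set family in that proof follows Graham and Sloane [14].

## III. Preliminaries and System Model

**Notation.** We write $[n]=\{1,\dots,n\}$ and measure entropy in $q$-ary units. Client $u$ has an evaluation point $\alpha_u\in\mathbb F_q$. These points are distinct and nonzero. For $S\subseteq[n]$ and $v\in S$, let
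$$g_S(x)=\prod_{u\in S}(x-\alpha_u),\qquad \nu_{S,v}=1/g_{S\setminus v}(\alpha_v).$$
Lagrange interpolation gives
$$\sum_{v\in S}\nu_{S,v}\,\alpha_v^i=0\qquad(0\le i\le |S|-2).\tag{1}$$

**Task Assignment and Storage.** Objective $t\in[T]$ is assigned to a group $R_t\subseteq[n]$ of size $\rho$. Several objectives may have the same group. The sharing stage of [1] is private against $z_s<k$ clients. It produces polynomials $F_{t,p}$, $p\in[P]$, of degree less than $k$, and client $u\in R_t$ holds the shares $F_{t,p}(\alpha_u)$.

The lowest $\kappa=k-z_s$ coefficients of each polynomial are aggregated label symbols. Together they form the aggregate $W_t$, of length $L=P\kappa$. For the lower bounds, all coefficients are independent and uniform, as in the rate analysis of [1].

Throughout, $z_q\ge1$, $0\le r\le n-\rho$, and
$$w=k+z_q-1,\qquad e=\rho-w-1\ge0,\qquad M=\binom{r+w}{w}.$$
The choice made in [1] is $k=(\rho-z_q+z_s+1)/2$. We allow any $k$ with $e\geq 0$.

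**Queries and Answers.** The federator has an index $j\in[T]$ and finitely many random coins $\Omega$. It sends $Q_u=Q_u(j,\Omega)$ to client $u$. The answer $A_u\in\mathbb F_q^{D_u}$ is a function of $Q_u$, the client's shares, and randomness $Z$ that is shared by the clients and unknown to the federator. The data, $j$, $\Omega$ and $Z$ are independent. The load is
$$\beta=\frac1{nL}\sum_{u=1}^nD_u,$$
so the PIR rate is $1/(n\beta)$. Dropouts occur after the sharing stage. The set $E$ of silent clients is unknown when queries and answers are formed.

**Definition 1 (Privacy).** A scheme is *objective-hiding* if the joint law of any $z_q$ queries does not depend on $j$. It is *private from the federator* if, for each $j$, the tuple $(\Omega,A_1,\dots,A_n)$ is independent of the clients' labels given $W_j$.

Data privacy from other clients is inherited from the sharing stage.

**Definition 2 (Robustness).** A scheme is *$r$-robust* if $W_j$ is determined by $j$, $\Omega$ and $(A_u)_{u\notin E}$ for every $j$ and every $E$ with
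$$|E\cap R_j|\le e,\qquad |E\setminus R_j|\le r.$$

**Definition 3 (Linear Schemes).** A scheme is *linear* if $Z$ is a uniform vector and, for each value of the query, each answer is $\mathbb F_q$-linear in the shares and $Z$. A linear decoder then exists for each $(j,\Omega,E)$. The scheme has a *fixed decoder* if this linear map can be chosen to depend only on $(j,E)$.

**Remark 1.** The threshold of $w+1$ surviving members cannot be lowered at bounded load. Suppose that $K$ objectives have the same group, and that $w$ given members suffice for each. Condition on $\Omega$, $Z$, all other objectives, and the shares of $k-1$ of these members. The remaining $z_q$ answers determine the desired aggregate. By objective-hiding, they determine all $K$ aggregates. The $KP$ constant coefficients are still uniform under this conditioning, so the download is at least $KP$.

## IV. Problem Illustration with Groups of Three

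**Example 1.** Let $\rho=3$, $z_s=z_q=1$, $k=2$ and $P=1$. Client $u\in R_t$ receives the value at $\alpha_u$ of $\delta_{tj}/x+\xi_t$, where $\delta$ is the Kronecker symbol and $\xi_t$ is uniform. Multiplying by its share, it obtains an evaluation of
$$\Pi_t(x)=\delta_{tj}W_j/x+(\text{a polynomial of degree at most }1).$$
By (1), the sum $\sum_{u\in R_t}\nu_{R_t,u}\Pi_t(\alpha_u)$ is zero for $t\ne j$. For $t=j$ it equals $W_j/\prod_{u\in R_j}\alpha_u$.

**Approach 1 (One Symbol).** As in [1], client $u$ adds up its terms $\nu_{R_t,u}\Pi_t(\alpha_u)$, and the federator adds all answers. If a client $v$ is silent, every group containing $v$ leaves an uncancelled term.

**Approach 2 (Three Symbols).** Client $u$ sends the three coefficients of
$$A_u(y)=\sum_{t:\,u\in R_t}\nu_{R_t,u}\,\Pi_t(\alpha_u)\,g_{R_t\setminus u}(y).$$
If $v$ is silent, the federator computes
$$\sum_{u\ne v}(\alpha_v-\alpha_u)A_u(\alpha_v)=\sum_t g_{R_t}(\alpha_v)\sum_{u\in R_t}\nu_{R_t,u}\Pi_t(\alpha_u).$$
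The groups containing $v$ get weight zero, and the interference of the other groups still cancels. If $v\notin R_j$, the result is a nonzero multiple of $W_j$.

For larger groups, it is not enough to discard every group that contains a dropout, because the desired group may itself have lost $e$ members. The general scheme uses minors in place of the coefficients of $g_{R_t\setminus u}$.

## V. General Scheme

*a) Query Stage:* For $t\in[T]$ and $s\in[\kappa]$, the federator draws an independent uniform polynomial $\xi_{t,s}$ of degree less than $z_q$. Each $u\in R_t$ receives the value at $\alpha_u$ of
$$q_{t,s}(x)=\delta_{tj}\,x^{-s}+\xi_{t,s}(x).$$
The members of $R_t$ share independent uniform polynomials $Z_{t,p,s}$ of degree less than $w$. Client $u$ can evaluate
$$\Pi_{t,p,s}=F_{t,p}\,q_{t,s}+Z_{t,p,s}$$
at $\alpha_u$. Let $y_{p,i}$ be the coefficient of $x^{i-1}$ in $F_{j,p}$. Then
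$$\Pi_{t,p,s}(x)=\delta_{tj}\sum_{i=1}^{s}y_{p,i}\,x^{i-1-s}+(\text{a polynomial of degree less than }w).\tag{2}$$

For a set $S$ of $\rho-1$ clients, define the $w\times(r+w)$ matrix
$$\mathbf H(S)_{a,c}=\sum_{v\in S}\nu_{S,v}\,\alpha_v^{e+a+c},\qquad 0\le a<w,\quad 0\le c<r+w.$$
For a set $J$ of $w$ columns, let $\mathbf H_J(S)$ be the corresponding square submatrix. For each $(p,s)$ and each of the $M$ sets $J$, client $u$ sends
$$A^{p,s}_{u,J}=\sum_{t:\,u\in R_t}\nu_{R_t,u}\,\det\mathbf H_J(R_t\setminus u)\;\Pi_{t,p,s}(\alpha_u).$$

*b) Reconstruction Stage:* By discarding answers, the federator may assume $|E\cap R_j|=e$ and $|E\setminus R_j|=r$. Let $\mathbf G$ be the $w\times(r+w)$ matrix whose $(b,c)$ entry is the coefficient of $x^{e+c}$ in $x^bg_E(x)$, again indexed from zero. For a group $R$ and $u\in R$, put
$$\lambda_{R,u}=\nu_{R,u}\,g_E(\alpha_u)\sum_J\det\mathbf H_J(R\setminus u)\det\mathbf G_J.$$
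Since $g_E(\alpha_u)=0$ for $u\in E$, the federator can compute
$$\sum_{u\notin E}g_E(\alpha_u)\sum_J\det\mathbf G_J\;A^{p,s}_{u,J}=\sum_t\sum_{u\in R_t}\lambda_{R_t,u}\,\Pi_{t,p,s}(\alpha_u).\tag{3}$$

The next lemma, proved in Appendix A, shows that these weights cancel the interference of every group, however many members it has lost.

**Lemma 1.** For all $R,E\subseteq[n]$ with $|R|=\rho$ and $|E|=e+r$,
$$\sum_{u\in R}\lambda_{R,u}\,\alpha_u^i=0\qquad(0\le i<w).$$
Moreover,
$$\Delta_{R,E}:=\sum_{u\in R}\frac{\lambda_{R,u}}{\alpha_u}=\sum_{\substack{B\subseteq R\setminus E\\|B|=w+1}}\ \prod_{\substack{u,v\in B\\u<v}}(\alpha_u-\alpha_v)^2\prod_{u\in B}\frac{\nu_{R,u}\,g_E(\alpha_u)}{\alpha_u}.\tag{4}$$

*c) Properties of the Scheme:*

**Theorem 1 (Achievable Load).** For every task assignment and all distinct nonzero evaluation points, the scheme is $r$-robust, objective-hiding and private from the federator. It is linear with a fixed decoder, and its load is $\binom{r+w}{w}$.

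*Proof.* By (2) and Lemma 1, the value (3) is a known linear combination of $y_{p,1},\dots,y_{p,s}$. The coefficient of $y_{p,s}$ is $\Delta_{R_j,E}$. As $|R_j\setminus E|=w+1$, the sum (4) has exactly one term, and that term is nonzero. Solving for $s=1,\dots,\kappa$ recovers $W_j$ without using $\Omega$.

Any $z_q$ evaluations of $\xi_{t,s}$ are independent and uniform, which gives objective-hiding. Given the data and $\Omega$, the masks make the polynomial parts in (2) independent and uniform. The law of the answers therefore depends on the data only through $W_j$. Finally, each client sends $P\kappa M=LM$ symbols. ∎

**Remark 2.** The queries and the entries of $\mathbf H(S)$ do not depend on $r$. If a client orders the sets $J$ by their largest element, then its first $\binom{r'+w}{w}L$ symbols form the $r'$-robust answer, for every $r'\le r$. As in [9], the federator can stop the transmission once it has enough for the actual dropouts.

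## VI. Lower Bounds

The *complete assignment of multiplicity $K$* gives $K$ objectives to every set of $\rho$ clients. Every assignment is contained in a complete one, so these are the worst cases.

**Theorem 2 (Arbitrary Schemes).** For the complete assignment of multiplicity $K$ and uniform data, every objective-hiding $r$-robust scheme satisfies
$$\beta\ \ge\ \binom{r+w}{w}\cdot\frac{1-\left(\frac{k}{w+1}\right)^K}{z_q\,(2r+2w+2)^{z_q-1}}.$$

**Theorem 3 (Linear Schemes).** For the same assignment, let a linear scheme be objective-hiding and $r$-robust.

(a) If it has a fixed decoder, then $\dfrac1\beta\le\dbinom{r+w}{w}^{-1}+\dfrac{kw}{K}$.

(b) In all cases, $\dfrac1\beta\le2^{4w^2}\dbinom{r+w}{w}^{-1}+\dfrac{kw}{K}$.

The proofs are in Appendices B–D. They do not use privacy from the federator. Letting $K\to\infty$ and applying Theorem 1 gives the following.

**Corollary 1 (Optimal Worst-Case Load).** In the model of Section III, take the supremum over assignments of the least load of an objective-hiding $r$-robust scheme. This supremum equals $\binom{r+w}{w}$ when $z_q=1$. For every $z_q$, it equals $\binom{r+w}{w}$ over linear schemes with a fixed decoder, and it is $\Theta_w((r+1)^w)$ over all linear schemes.

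## VII. Extension to Other Failure Patterns

One may prefer a single budget for all dropouts.

**Proposition 1 (Total Budget).** For all sufficiently large $q$, there are evaluation points for which the scheme of Section V decodes whenever $|E|\le e+r$ and $|R_j\setminus E|\ge w+1$.

*Proof.* Enlarge $E$ to size $e+r$ while keeping at least $w+1$ members of $R=R_j$. By Lemma 1, it suffices that $\Delta_{R,E}\ne0$.

Regard the $\alpha_u$ as indeterminates, and write $|R\setminus E|=w+1+h$. Then $|E\setminus R|=r+h$. Set $h$ of the variables indexed by $E\setminus R$ equal to $h$ distinct variables indexed by $R\setminus E$. No denominator in (4) vanishes, and exactly one term stays nonzero. Thus $\Delta_{R,E}$ is a nonzero rational function in every characteristic.

There are finitely many pairs $(R,E)$, and the degrees are bounded independently of $q$. For large $q$, some choice of distinct nonzero points avoids all their zeros. ∎

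This guarantee implies $r$-robustness, so the lower bounds apply to it as well.

**Proposition 2 (Wrong Answers).** Let $e$ be even and $2b\le n-\rho$. A scheme corrects any $e/2$ wrong answers inside $R_j$ together with any $b$ wrong answers outside $R_j$ if and only if it is $2b$-robust.

*Proof.* Fix $j$ and $\Omega$. If two valid answer vectors explain the same received vector, they agree outside the union of the two error sets. By $2b$-robustness, they have the same $W_j$.

Conversely, suppose that two valid vectors with different $W_j$ agree outside a set $E$ allowed by Definition 2 with $r=2b$. Split $E$ into two allowed error sets. Taking the first vector on one part and the second on the other gives a received vector that cannot be decoded. ∎

Hence, after an honest sharing stage, Corollary 1 holds for this error model with $r=2b$. We make no claim about the running time of error correction.

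## VIII. Comparison of Storage Codes

The sharing stage of [1] sends $\rho(\rho-1)/(k-z_s)$ symbols per label symbol and objective. The table compares this cost with the exact worst-case load for $n=10$, $\rho=7$ and $z_s=z_q=1$. Without dropouts, the load of [1] for these parameters is $1/3$.

| $k$ | Sharing cost | Members needed | Load, $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|---|---|
| 2 (Shamir) | 42 | 3 | 1 | 3 | 6 | 10 |
| 3 | 21 | 4 | 1 | 4 | 10 | 20 |
| 4 (as in [1]) | 14 | 5 | 1 | 5 | 15 | 35 |

With the dimension chosen in [1], we have $2w=\rho+z_s+z_q-1$. Fix $z_s$ and $z_q$, and take $r=w$ and $n\ge\rho+w$. Theorem 2 then shows that every scheme for a complete assignment has load at least $2^{\rho-O(\log\rho)}$. Sparse assignments can be much cheaper, since a client may answer separately for each of its groups.

A different sharing stage can lower the exponent. In replicated secret sharing [15], an aggregate is a sum of $\binom{\rho}{z_s}$ pieces, each copied to $\rho-z_s$ clients. Apply Theorem 1 to each piece, with storage dimension one and $r+z_s$ outside dropouts. This gives load $\binom{\rho}{z_s}\binom{r+z_s+z_q}{z_q}$, at the price of a more expensive sharing stage.

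## IX. Conclusion

For one-round retrieval from the storage of [1], load $\binom{r+w}{w}$ tolerates $r$ dropouts outside the desired group under every task assignment. In the worst case, it is optimal when $z_q=1$, and optimal for every $z_q$ among linear schemes with a fixed decoder. Two questions remain for $z_q\ge2$: the exact constant for general linear schemes, and whether nonlinear schemes can lower the exponent of $r$. By Theorem 2, that exponent is at least $k$.

## Appendix

### A. Proof of Lemma 1

For $i\in\mathbb Z$, let $\eta_i=\sum_{v\in R}\nu_{R,v}\,g_E(\alpha_v)\,\alpha_v^i$. Define
$$\pi(x)=\det\begin{pmatrix}1&x&\cdots&x^w\\ \eta_0&\eta_1&\cdots&\eta_w\\ \vdots&&&\vdots\\ \eta_{w-1}&\eta_w&\cdots&\eta_{2w-1}\end{pmatrix}.$$
Working from right to left, subtract $x$ times each column from the next one. This gives
$$\pi(x)=\det(\eta_{a+b+1}-x\,\eta_{a+b})_{0\le a,b<w}.$$

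Fix $u\in R$ and let $S=R\setminus u$. Since $\nu_{R,v}(\alpha_v-\alpha_u)=\nu_{S,v}$ for $v\in S$,
$$\eta_{a+b+1}-\alpha_u\eta_{a+b}=\sum_{v\in S}\nu_{S,v}\,\alpha_v^a\cdot\alpha_v^b\,g_E(\alpha_v).$$
Expand $x^bg_E(x)$, whose degree is at most $e+r+w-1$. A monomial $x^i$ with $i<e$ contributes zero by (1), because $a+i\le w+e-2=|S|-2$. The other monomials give the $(a,b)$ entry of $\mathbf H(S)\mathbf G^{\mathsf T}$. By the Cauchy–Binet formula,
$$\lambda_{R,u}=\nu_{R,u}\,g_E(\alpha_u)\,\pi(\alpha_u).$$

Consequently, $\sum_u\lambda_{R,u}\alpha_u^i$ is the determinant defining $\pi$ with its first row replaced by $(\eta_i,\dots,\eta_{i+w})$. For $0\le i<w$, two rows coincide. For $i=-1$, the matrix is
$$(\eta_{a+b-1})_{0\le a,b\le w}=\mathbf V\,\operatorname{diag}\big(\nu_{R,v}\,g_E(\alpha_v)/\alpha_v\big)\,\mathbf V^{\mathsf T},$$
where $\mathbf V=(\alpha_v^a)_{0\le a\le w,\,v\in R}$. Cauchy–Binet and the Vandermonde formula give (4). ∎

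### B. Proof of Theorem 2

*The dropout patterns.* Let $N=r+w+1$. Fix disjoint sets $V,E_0\subseteq[n]$ of sizes $N$ and $e$. This is possible because $N+e=\rho+r\le n$.

Call a $(w+1)$-subset $B\subseteq V$ a *block*. Its objectives $(B,l)$, $l\in[K]$, are those with group $B\cup E_0$. They must be decodable when $E_0\cup(V\setminus B)$ is silent. Among the surviving clients, only those in $B$ hold shares of any block.

*A family of blocks.* Choose a prime $p_0\in[N,2N]$, and label the clients $v\in V$ with distinct elements $\gamma_v\in\mathbb F_{p_0}$. Classify the blocks by the $z_q-1$ coefficients that follow the leading one in $\prod_{v\in B}(x-\gamma_v)$.

For distinct blocks $B,B'$ in one class, the difference of their polynomials is nonzero, has degree at most $w+1-z_q=k$, and vanishes on $B\cap B'$. A largest class $\mathcal B$ therefore satisfies
$$|B\cap B'|\le k\quad(B\ne B'\in\mathcal B),\qquad|\mathcal B|\ge\binom N{w+1}(2N)^{-(z_q-1)}.\tag{5}$$

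*One block.* Let $\Theta$ consist of $\Omega$, $Z$ and the polynomials of all objectives that do not belong to a block of $\mathcal B$. Fix $B\in\mathcal B$. Write $F_{B,l}$ for the polynomials of $(B,l)$, and put $F_B=(F_{B,l})_{l\in[K]}$. When $j=(B,l)$, the aggregate $W_j$ is determined by $\Theta$ and $A_B=(A_u)_{u\in B}$.

Any $k$ evaluations of a uniform polynomial of degree less than $k$ are independent. Together with (5), this gives two facts.

1. Given $(F_B,\Theta)$, the answers $A_u$, $u\in B$, are mutually independent.
2. Given $(F_{B,\le l},\Theta)$, any $k$ of these answers are mutually independent.

For $0\le l\le K$, define
$$\mu_l=\sum_{u\in B}I(A_u;F_B\mid F_{B,\le l},\Theta).$$
Each summand is the expectation of a function of the single query $Q_u$. By objective-hiding, it does not depend on $j$. Take $j=(B,l)$ and any $k$-subset $C\subseteq B$. Then
$$\begin{aligned}
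\mu_{l-1}&\ge I(A_B;F_B\mid F_{B,<l},\Theta)\\
&=I(A_B;F_{B,l}\mid F_{B,<l},\Theta)+I(A_B;F_B\mid F_{B,\le l},\Theta)\\
&\ge L+I(A_C;F_B\mid F_{B,\le l},\Theta)\\
&=L+\sum_{u\in C}I(A_u;F_B\mid F_{B,\le l},\Theta).
\end{aligned}$$
The first line uses subadditivity and fact 1. The third uses decodability, and the last uses both facts.

Put $\theta=k/(w+1)$. Averaging over $C$ gives $\mu_{l-1}\ge L+\theta\mu_l$. Since $\mu_K=0$ and $1-\theta=z_q/(w+1)$,
$$\sum_{u\in B}I(A_u;F_B\mid\Theta)=\mu_0\ge\frac{w+1}{z_q}\,L\,(1-\theta^K).$$

*All blocks.* The $F_B$, $B\in\mathcal B$, are independent given $\Theta$. Hence $D_u\ge\sum_{B\in\mathcal B}I(A_u;F_B\mid\Theta)$, and
$$\sum_{u\in V}D_u\ge|\mathcal B|\,\frac{w+1}{z_q}\,L\,(1-\theta^K).\tag{6}$$
The average of the left side over all choices of $V$ is $N\beta L$. Now apply (5) and $(w+1)\binom N{w+1}=NM$. ∎

**Remark 3.** The proof has two further consequences.

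- Inequality (6) uses only the objectives of $\mathcal B$. If these are the only objectives and $K=1$, it reads $\sum_uD_u\ge TL$. The download is then as long as all aggregates together.
- If $e\ge1$ and the individual labels are independent and uniform, Theorem 2 also holds when clients answer from everything they saw during sharing. Fix $u_0\in E_0$. Add to $\Theta$ all dealt polynomials except those dealt by $u_0$ for $\mathcal B$. The $F_B$ remain uniform and independent, and each survivor's view is determined by $\Theta$ and its aggregated shares.

### C. Proof of Theorem 3(a)

Keep $V$, $E_0$ and the dropout patterns of Appendix B, now with all blocks. Set $Z$ and the polynomials of all other objectives to zero.

Let $\mathcal V=\mathbb F_q^{KP}=\bigoplus_{l\in[K]}\mathcal V_l$ be a space of row vectors. It has one coordinate for each polynomial of a block, and $\mathcal V_l$ corresponds to the $l$th objective. By linearity,
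$$A_v=\sum_{B\ni v}\mathbf Q_{v,B}\,F_B(\alpha_v),$$
where the $D_v\times KP$ matrix $\mathbf Q_{v,B}$ depends only on $Q_v$. For $C\subseteq B$, let $Y_C(B)\subseteq\mathcal V$ be the sum of the row spaces of $\mathbf Q_{v,B}$, $v\in C$. Then
$$\sum_{l=1}^K\dim\big(\mathcal V_l\cap Y_C(B)\big)\le\sum_{v\in C}D_v.\tag{7}$$

Let $j=(B,l)$, and let $\psi$ be a linear functional of $W_j$. The decoder writes it as $\sum_{v\in B}f_vA_v$, with row vectors $f_v$ that depend linearly on $\psi$. For a polynomial $h$ of degree less than $k$, define $\psi[h]\in\mathcal V_l$ as follows: $\psi[h]\,\mathbf y$ is the value of $\psi$ when $F_B(x)=h(x)\,\mathbf y$, for each column vector $\mathbf y$.

**Lemma 2.** Let $B'$ be a block and $u\in B\cap B'$. Partition $(B\cap B')\setminus u$ into sets $C$ and $X$ with $|X|\le k-1$. For every query tuple for $j=(B,l)$,
$$\begin{aligned}
f_u\mathbf Q_{u,B'}&\in Y_C(B')&&\text{if }B'\ne B,\\
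g_X(\alpha_u)\,f_u\mathbf Q_{u,B}-\psi[g_X]&\in Y_C(B)&&\text{if }B'=B.
\end{aligned}$$

*Proof.* Apply the decoder to the data $F_{B'}=g_X\,\mathbf y$, with all other blocks zero. As $\mathbf y$ is arbitrary, $\sum_{v\in B\cap B'}g_X(\alpha_v)f_v\mathbf Q_{v,B'}$ equals $\psi[g_X]$ if $B'=B$, and zero otherwise. The terms with $v\in X$ vanish, and $g_X(\alpha_u)\ne0$. ∎

Now assume a fixed decoder, and fix $u\in V$. We show that the $M$ blocks containing $u$ use almost independent parts of its answer.

For each block $B\ni u$, fix a $k$-subset of $B\setminus u$, and let $X_1,\dots,X_k$ be its subsets of size $k-1$. The polynomials $g_{X_i}$ form a basis of the polynomials of degree less than $k$. Hence the vectors $\psi[g_{X_i}]$ determine $\psi$.

The set $C_i=B\setminus(X_i\cup u)$ has size $z_q$. Let $Y_i^*(B)$ be the intersection of the spaces $Y_{C_i}(B)$ over all queries of positive probability. By objective-hiding, this space does not depend on $j$. By (7), some $l_B\in[K]$ satisfies
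$$\sum_{i=1}^k\dim\big(\mathcal V_{l_B}\cap Y_i^*(B)\big)\le\varepsilon_B:=\frac kK\sum_{v\in B\setminus u}D_v.$$

For a functional $\psi_B$ of $W_{(B,l_B)}$, write $f_u^B(\psi_B)$ for its decoding vector at $u$. This vector does not depend on $\Omega$. Consider the linear map
$$(\psi_B)_{B\ni u}\longmapsto\sum_{B\ni u}f_u^B(\psi_B)\in\mathbb F_q^{D_u}.$$
Its domain has dimension $ML$. Take an element of its kernel, and fix $B$ and $i$.

Let $B'\ne B$ contain $u$. The set $(B\cap B')\setminus u$ has at most $w-1=(z_q-1)+(k-1)$ elements, and at most $k-1$ of them lie outside $C_i$. It can therefore be partitioned into $C\subseteq C_i$ and $X$, with $|C|\le z_q-1$ and $|X|\le k-1$. Lemma 2 for the objective $(B',l_{B'})$ gives
$$f_u^{B'}(\psi_{B'})\,\mathbf Q_{u,B}\in Y_C(B).$$
This event depends only on the queries of $C\cup u$, a set of at most $z_q$ clients. It thus also has probability one under the objective $(B,l_B)$.

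Summing over $B'\neq B$ and using the kernel relation gives $f_u^B(\psi_B)\mathbf Q_{u,B}\in Y_{C_i}(B)$ with probability one. The second case of Lemma 2 now yields
$$\psi_B[g_{X_i}]\in\mathcal V_{l_B}\cap Y_i^*(B).$$
So the kernel has dimension at most $\sum_{B\ni u}\varepsilon_B$, and $D_u\ge\sum_{B\ni u}(L-\varepsilon_B)$.

Averaging over all choices of $u$ and $V$ replaces each $D_v$ by $\beta L$. This gives $\beta\ge M(1-kw\beta/K)$, which is (a). ∎

### D. Proof of Theorem 3(b)

A decoding vector may now depend on all queries, so the events above no longer transfer between objectives. We instead cover the decoding vectors by spaces that each depend on at most $z_q$ queries.

Let $V_1,\dots,V_d$ be disjoint finite sets of vertices. A *cell* is a set with one vertex from each $V_i$, and a *face* is a subset of a cell. An *array* $\varphi$ assigns to each cell $b$ a vector $\varphi(b)$ in a finite-dimensional space, which may depend on $b$.

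**Lemma 3 (Splitting).** Let $U$ be a space of arrays, and let $S$ be a uniformly random set of vertices. There are spaces $G_v$, determined by $U$ and $S$, with the following properties.

1. The arrays in $G_v$ are supported on cells containing $v$.
2. $\mathbb E\sum_v\dim G_v\le d\,2^{d-1}\dim U$.
3. If a cell $a$ is disjoint from $S$, and $\varphi\in U$ vanishes on all cells disjoint from $a$, then $\varphi\in\sum_{v\in a}G_v$.

*Proof.* For a vertex set $S'$, let $\Phi(S')\subseteq U^*$ be spanned by the coordinate functionals of the cells contained in $S'$. For each face $\tau$ disjoint from $S$, including the empty face, choose a basis $\Lambda_\tau$ of a complement of
$$\sum_{v\in\tau}\Phi\big(S\cup(\tau\setminus v)\big)\quad\text{in}\quad\Phi(S\cup\tau).$$
By induction, the sets $\Lambda_{\tau'}$ with $\tau'\subseteq\tau$ span $\Phi(S\cup\tau)$.

For each cell $b$, take $\tau=b\setminus S$ and expand the coordinates of $b$ in this spanning set. This gives arrays $\chi_{\tau,\ell}$, supported on cells containing $\tau$, such that
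$$\varphi=\sum_\tau\sum_{\ell\in\Lambda_\tau}\ell(\varphi)\,\chi_{\tau,\ell}\qquad\text{for all }\varphi\in U.$$
Let $G_v$ be spanned by the $\chi_{\tau,\ell}$ with $v\in\tau$. Property 1 holds. In the situation of property 3, if $\tau\cap a=\emptyset$, then every cell in $S\cup\tau$ is disjoint from $a$. So $\ell(\varphi)=0$ for $\ell\in\Lambda_\tau$, which proves property 3.

For a face $\tau\subseteq S'$, restrict $U$ to the cells in $S'$. Let $\delta(S',\tau)$ be the dimension of the subspace of restrictions supported on cells containing $\tau$. By duality, $|\Lambda_\tau|=\delta(S\cup\tau,\tau)$.

The *type* of a face is the set of parts it meets. Distinct faces of one type lie in disjoint sets of cells. Hence, for each type, $\sum_{\tau\subseteq S'}\delta(S',\tau)\le\dim U$. The map $(S,\tau)\mapsto(S\cup\tau,\tau)$ is a bijection onto the pairs $(S',\tau)$ with $\tau\subseteq S'$, and all vertex sets are equally likely. Thus $\mathbb E\sum_\tau|\Lambda_\tau|\le\dim U$ for each type.

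Finally, $\sum_v\dim G_v\le\sum_\tau|\tau|\,|\Lambda_\tau|$, and the sizes of all types sum to $d\,2^{d-1}$. This proves property 2. ∎

*The grid.* Keep the setting of Lemma 2, and fix $u\in V$. Choose disjoint sets $V_1,\dots,V_w\subseteq V\setminus u$ of size $m=\lfloor r/w\rfloor+1$. Identify a cell $b$ with the block $b\cup u$.

Order the vertices of a face $\sigma$ by their parts. Let $C(\sigma)$ be $\sigma$ without its last $k-1$ vertices, or the empty set if $|\sigma|<k$. Then:

- $\sigma\subseteq\tau$ implies $C(\sigma)\subseteq C(\tau)$;
- $|C(\sigma)|\le z_q-1$ if $|\sigma|<w$, and $|C(\sigma)|=z_q$ if $\sigma$ is a cell.

*The spaces.* Let $G_\emptyset$ consist of the arrays $(f\,\mathbf Q_{u,b})_b$ with $f\in\mathbb F_q^{D_u}$. Draw uniformly random vertex sets $S_0,\dots,S_{w-1}$, independently of each other and of the queries.

Let $|\sigma|=i<w$, and suppose that $G_\sigma$ is defined and supported on the cells containing $\sigma$. These cells form a grid with $w-i$ parts. Reduce $G_\sigma$ modulo $Y_{C(\sigma)}(b)$ at each such cell $b$, and apply Lemma 3 with $S_i$ restricted to these parts. Lift the resulting spaces to spaces $G_{\sigma,v}$ of the same dimension, supported on cells containing $\sigma\cup v$. For $|\tau|=i+1$, put
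$$G_\tau=\sum_{v\in\tau}G_{\tau\setminus v,\,v}.$$

Make all choices by a fixed rule. By induction, $G_{\sigma,v}$ depends only on the random sets and the queries of $C(\sigma)\cup u$. These are at most $z_q$ queries, so $\mathbb E\dim G_{\sigma,v}$ does not depend on $j$. Applying property 2 at each of the $w$ levels gives
$$\sum_{\text{cells }a}\ \sum_{v\in a}\mathbb E\dim G_{a\setminus v,\,v}\le w!\,2^{\binom w2}D_u.\tag{8}$$

*Covering the decoding vectors.* Fix a cell $a$ and take $j=(a\cup u,l)$. Suppose that $a$ is disjoint from all the $S_i$. This event has probability $2^{-w^2}$ and is independent of the queries.

For a functional $\psi$ of $W_j$, let $\varphi=(f_u\mathbf Q_{u,b})_b\in G_\emptyset$. By Lemma 2,
$$\varphi(b)\in Y_{C(a\cap b)}(b)\qquad(b\ne a).\tag{9}$$
Let $\mathcal N=\bigoplus_bY_{C(a\cap b)}(b)$, where the sum includes $b=a$. We claim that
$$\varphi\in\mathcal N+\sum_{\sigma\subseteq a,\ |\sigma|=i}G_\sigma\qquad(0\le i\le w).\tag{10}$$

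The case $i=0$ is immediate. Given (10) for some $i<w$, write $\varphi=\zeta+\sum_\sigma\varphi_\sigma$ with $\zeta\in\mathcal N$ and $\varphi_\sigma\in G_\sigma$. At a cell $b$ with $a\cap b=\sigma$, all $\varphi_{\sigma'}$ with $\sigma'\neq\sigma$ vanish. By (9), $\varphi_\sigma(b)\in Y_{C(\sigma)}(b)$.

So the reduction of $\varphi_\sigma$ vanishes on all cells of its grid that are disjoint from $a\setminus\sigma$. Property 3 gives
$$\varphi_\sigma\in\sum_{v\in a\setminus\sigma}G_{\sigma,v}+\bigoplus_{b\supseteq\sigma}Y_{C(\sigma)}(b).$$
The last summand lies in $\mathcal N$, because $C$ is monotone. This proves (10) for $i+1$.

*Counting dimensions.* Evaluate (10) with $i=w$ at the cell $a$. Identifying $G_a$ with a subspace of $\mathcal V$, we get $\varphi(a)\in Y_{C(a)}(a)+G_a$. By Lemma 2 with $X=a\setminus C(a)$, the vector $\psi[g_X]$ lies in the same space.

Since $g_X(0)\ne0$ and $W_j$ includes the constant coefficients, $\psi[g_X]$ ranges over all of $\mathcal V_l$. Hence $\dim G_a\ge P-\dim(\mathcal V_l\cap Y_{C(a)}(a))$ on the event above. Taking expectations,
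$$\sum_{v\in a}\mathbb E\dim G_{a\setminus v,\,v}\ge2^{-w^2}\Big(P-\mathbb E\dim\big(\mathcal V_l\cap Y_{C(a)}(a)\big)\Big).$$

Each expectation involves at most $z_q$ queries, so all of them may be evaluated under one fixed objective. Average over $l$ using (7), sum over $a$, and apply (8):
$$w!\,2^{\binom w2+w^2}D_u\ge\sum_{a}\Big(P-\frac1K\sum_{v\in C(a)}D_v\Big).$$
Averaging over all placements of $u,V_1,\dots,V_w$ in $[n]$ replaces each $D_v$ by $\beta P\kappa$. Rearranging gives
$$\frac1\beta\le\frac{\kappa\,w!\,2^{\binom w2+w^2}}{m^w}+\frac{\kappa z_q}{K}.$$
Finally, $M\le(r+1)^w\le(wm)^w$, $\kappa\,w!\,w^w\le w^{2w}\le2^{2w^2}$, and $\kappa z_q\le kw$. This proves (b). ∎
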